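# Consistency of Kernel Monte Carlo Prediction Using Linearity in Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel Monte Carlo filter propagates a weighted sample by drawing one successor for each point and keeping the weights. Kanagawa et al. (2014) proved that this step is consistent under a smoothness assumption on the transition model. We give a short proof of their theorem at full strength. Their assumption, used only at finitely many points at a time, makes the transition a bounded linear map between feature spaces. The new error is then the image of the old error plus centered noise, and Pythagoras' theorem finishes the proof. We also show that the existence of this linear map is necessary and sufficient for the convergence rates in the theorem.

## 1 Introduction

Kernel embeddings turn probability distributions into vectors of a reproducing kernel Hilbert space (RKHS), where they can be estimated by weighted sums of feature vectors (Smola et al. 2007). The kernel Monte Carlo filter of Kanagawa et al. (2014) moves such a sum forward in time by sampling, although its weights may be negative. The main theorem of that paper justifies this step. If the input has mean squared error $O(n^{-b})$ and the expected sum of squared weights is $O(n^{-c})$, then the output has mean squared error $O(n^{-\min(b,c)})$.

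This paper derives the theorem from the identity

$$\text{new error}=T(\text{old error})+\text{sampling noise},$$

where $T$ is a bounded linear map. This is the error recursion in the prediction step of a Kalman filter. Our observation is that the assumption of the theorem already supplies $T$, by a one-line inequality for finite sums. There is then no need to expand the squared error into kernel sums and integrals and to reassemble them.

Section 2 discusses earlier proofs and the origins of our ingredients. Sections 3 and 4 fix the notation and the setting. Section 5 contains the theorem and its proof, and Section 6 applies the argument to a model that the original assumption excludes.

## 2 Related Work

The closest work is the journal version of the source paper (Kanagawa et al. 2016, Theorem 1), which has a finite-sample bound and the simplest complete proof known to us. That proof expands the squared error, separates diagonal from off-diagonal terms, rewrites the resulting sums and integrals in a tensor product RKHS, regroups them, and applies the Cauchy–Schwarz inequality.¹ Nishiyama et al. (2020, Proposition 1) use the same kind of expansion for an estimator without sampling. We keep the Cauchy–Schwarz step of these authors, but need it only for finite sums. The finite-sample bound itself is theirs.

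The map $T$ is the conditional embedding operator of Song et al. (2009), and the relation $Tm_X=m_Y$ below is their kernel sum rule. Error propagation through a given bounded operator appears in Lampert (2015, Lemma 1) and Kachaiev et al. (2026, Proposition 3.1). Lacoste-Julien, Lindsten, and Bach (2015, Theorem 1) obtain a propagation bound from a different assumption, a finite nuclear norm. Here $T$ is constructed from the assumption of Kanagawa et al. alone.

The remaining ingredients are classical. Passing from an inequality between Gram matrices to a bounded operator is the idea of the inclusion theorem of Aronszajn (1950). Splitting off sampling noise by conditioning is standard for particle filters (Crisan and Doucet 2002). Our proof does not invoke any of these results.

¹ This outline of the journal proof is from memory, and we have not consulted the supplementary file of the conference version.

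## 3 Kernel Embedding of Distributions

All kernels in this paper are real, positive definite, measurable and bounded. Let $k$ be such a kernel on $\mathcal X$, with RKHS $\mathcal H$ and feature vectors $\phi(x):=k(\cdot,x)$. The feature vectors span a dense subspace of $\mathcal H$, and $\langle f,\phi(x)\rangle=f(x)$ for $f\in\mathcal H$.

The embedding $m_P=\int\phi\,dP$ of a distribution $P$ is the vector determined by

$$\langle f,m_P\rangle=\int\langle f,\phi(x)\rangle\,dP(x),\qquad f\in\mathcal H. \tag{1}$$

We read all vector-valued integrals in this way. Bounded linear maps commute with them, as one sees by applying the adjoint to the test vector.

We write $\mathcal H\otimes\mathcal H$ for the RKHS of the product kernel on $\mathcal X\times\mathcal X$. For a finite sum $h=\sum_i a_i\phi(x_i)$, the function $(h\otimes h)(x,\tilde x):=h(x)h(\tilde x)$ is the combination of the product kernel's feature vectors at $(x_i,x_j)$ with coefficients $a_ia_j$. The reproducing property therefore gives, for $F\in\mathcal H\otimes\mathcal H$,

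$$\langle F,h\otimes h\rangle=\sum_{i,j}a_ia_jF(x_i,x_j),\qquad \|h\otimes h\|=\|h\|^2. \tag{2}$$

The second identity follows from the first with $F=h\otimes h$.

## 4 Kernel Monte Carlo Prediction

We use the setting of Kanagawa et al. (2014, Section 5). The measurable spaces $\mathcal X,\mathcal Y$ carry kernels $k_{\mathcal X},k_{\mathcal Y}$, with RKHSs $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y}$ and feature maps $\phi,\psi$. A transition model $p(dy|x)$ sends a distribution $p_X$ to $p_Y:=\int p(\cdot|x)\,dp_X(x)$. Their embeddings are $m_X$ and $m_Y$.

**Prediction Step** The input is a random weighted sample $D=(w_i,X_i)_{i=1}^n$, with real weights and an arbitrary joint law. Given $D$, the points $Y_i\sim p(\cdot|X_i)$ are drawn independently. The estimates before and after the step are

$$\hat m_X:=\sum_{i=1}^n w_i\phi(X_i),\qquad \hat m_Y:=\sum_{i=1}^n w_i\psi(Y_i).$$

We write $\mathbf E_D$ for expectation given $D$.

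**Conditional Embeddings** Define

$$\mu(x):=\int\psi(y)\,p(dy|x),\qquad \theta(x,\tilde x):=\iint k_{\mathcal Y}(y,\tilde y)\,p(dy|x)\,p(d\tilde y|\tilde x).$$

By (1) and the definition of $p_Y$,

$$\theta(x,\tilde x)=\langle\mu(x),\mu(\tilde x)\rangle,\qquad m_Y=\int\mu\,dp_X. \tag{3}$$

## 5 Theoretical Analysis

**Theorem 1** (Kanagawa et al. 2014; 2016). *Suppose that $\theta\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$, with norm $\|\theta\|$, and let $\kappa:=\sup_y k_{\mathcal Y}(y,y)$. Then for every $n$,*

$$\mathbf E\|\hat m_Y-m_Y\|^2\le\|\theta\|\,\mathbf E\|\hat m_X-m_X\|^2+\kappa\,\mathbf E[w^Tw]. \tag{4}$$

*In particular, if $\mathbf E\|\hat m_X-m_X\|^2=O(n^{-b})$ and $\mathbf E[w^Tw]=O(n^{-c})$ with $b,c>0$, then*

$$\mathbf E\|\hat m_Y-m_Y\|^2=O(n^{-\min(b,c)}).$$

The last assertion is Theorem 1 of the source paper. That paper also requires characteristic kernels, which the proof does not need.

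### Proof of Theorem 1

**The Transition Is Linear** For any finite sum $h=\sum_i a_i\phi(x_i)$, equations (3) and (2) and the Cauchy–Schwarz inequality give

$$\Big\|\sum_i a_i\mu(x_i)\Big\|^2=\sum_{i,j}a_ia_j\theta(x_i,x_j)=\langle\theta,h\otimes h\rangle\le\|\theta\|\,\|h\|^2. \tag{5}$$

The left side vanishes when $h=0$, so $Th:=\sum_i a_i\mu(x_i)$ is a well-defined linear map. By (5) and density, it extends to $T:\mathcal H_{\mathcal X}\to\mathcal H_{\mathcal Y}$ with $\|T\|^2\le\|\theta\|$. Integrating $T\phi(x)=\mu(x)$ against $p_X$ gives $Tm_X=m_Y$.

**The Noise Is Orthogonal** With $\xi_i:=\psi(Y_i)-\mu(X_i)$, we thus have

$$\hat m_Y-m_Y=T(\hat m_X-m_X)+\sum_{i=1}^n w_i\xi_i. \tag{6}$$

Given $D$, the first term and the weights are constant, and the $\xi_i$ are independent with mean zero. The $n+1$ terms on the right are therefore orthogonal in mean square,² so

$$\mathbf E_D\|\hat m_Y-m_Y\|^2=\|T(\hat m_X-m_X)\|^2+\sum_{i=1}^n w_i^2\,\mathbf E_D\|\xi_i\|^2. \tag{7}$$

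Since $\|T\|^2\le\|\theta\|$ and $\mathbf E_D\|\xi_i\|^2=\mathbf E_D\|\psi(Y_i)\|^2-\|\mu(X_i)\|^2\le\kappa$, taking expectations proves (4). ∎

² Separability is not needed. For fixed $D$, the inner product of any two terms is a bounded measurable function of $Y_1,\dots,Y_n$, so (1) and the scalar Fubini theorem apply.

### Comparison with the Expansion Argument

The earlier route starts from

$$\begin{aligned}\mathbf E_D\|\hat m_Y-m_Y\|^2={}&\sum_{i\ne j}w_iw_j\theta(X_i,X_j)+\sum_i w_i^2\,\mathbf E_Dk_{\mathcal Y}(Y_i,Y_i)\\&-2\sum_i w_i\int\theta(X_i,x)\,dp_X(x)+\iint\theta\,dp_X\,dp_X.\end{aligned}$$

After deriving this formula, one must restore the missing diagonal, identify three of the terms as pairings of $\theta$ with $\hat m_X\otimes\hat m_X$, $\hat m_X\otimes m_X$ and $m_X\otimes m_X$, and factor the result. These three terms are not small individually, so their cancellation has to be tracked.

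In (6) the cancellation happens before anything is squared. The function $\theta$ is never integrated, no product measure is embedded, and there is no diagonal to restore. Of the three pairings only the finite one remains, and it is just the reproducing property. The one added step is the extension of $T$ by continuity. The two halves of the proof can also be checked separately: (5) involves neither the sample nor $p_X$, and (6)–(7) do not involve $\theta$.

No precision is lost. Keeping $\mathbf E_D\|\xi_i\|^2=\mathbf E_Dk_{\mathcal Y}(Y_i,Y_i)-\theta(X_i,X_i)$ in (7) gives the variance-dependent bound of the journal version.

### The Exact Assumption

Kanagawa et al. (2014) remark that their assumption on $\theta$ can be weakened. Our proof uses it only to obtain $T$, and nothing weaker than the existence of $T$ gives the same rates.

**Proposition 2.** *Fix the kernels, the transition model and $p_X$. The following are equivalent.*

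1. *There is a bounded linear map $T:\mathcal H_{\mathcal X}\to\mathcal H_{\mathcal Y}$ with $T\phi(x)=\mu(x)$ for all $x$.*
2. *The last assertion of Theorem 1 holds for all $b,c>0$ and all sequences of weighted samples.*

*In this case (4) holds with $\|T\|^2$ in place of $\|\theta\|$.*

Theorem 1 does not depend on this proposition, which is proved in the supplementary material below.

## 6 Example

Synthetic Models 1 and 2 of Kanagawa et al. (2014) use the kernel $k(x,x')=\exp(-(x-x')^2/2\sigma^2)$ on $\mathcal X=\mathcal Y=\mathbb R$. For a fixed control $u$, their transition is

$$Y=0.9x+0.5u+0.5v,\qquad v\sim N(0,1).$$

**The Original Assumption Fails** The value $\theta(x,x)$ is positive and independent of $x$. However, every element of $\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$ vanishes at infinity, being a uniform limit of finite combinations of Gaussians on $\mathbb R^2$. Hence $\theta\notin\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$.

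**The Linear Map Exists** This is essentially the invariance of Gaussian RKHSs under Ornstein–Uhlenbeck transitions (Philipp et al. 2023), and we check it directly. Let $\rho$ be the density of $N(0,\sigma^{-2})$, so that $k(x,x')=\int e^{\mathrm i\omega(x-x')}\rho(\omega)\,d\omega$. Put $A(\omega):=\sum_j a_je^{\mathrm i\omega x_j}$. Since $\rho(\omega)\le\rho(0.9\omega)$,

$$\begin{aligned}\Big\|\sum_j a_j\mu(x_j)\Big\|^2&=\int|A(0.9\omega)|^2e^{-\omega^2/4}\rho(\omega)\,d\omega\\&\le\int|A(0.9\omega)|^2\rho(0.9\omega)\,d\omega=\frac{10}{9}\Big\|\sum_j a_j\phi(x_j)\Big\|^2.\end{aligned}$$

Using this in place of (5), the same proof yields, for every bandwidth $\sigma$,

$$\mathbf E\|\hat m_Y-m_Y\|^2\le\tfrac{10}{9}\,\mathbf E\|\hat m_X-m_X\|^2+\mathbf E[w^Tw].$$

## 7 Conclusions

Consistency of kernel Monte Carlo prediction follows from two facts: the transition acts on embeddings as a bounded linear map, and sampling adds orthogonal noise. The tensor product assumption is a sufficient condition for the first fact, which is exactly what the convergence rates require.

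## Supplementary Material

**Proof of Proposition 2** If $T$ exists, then (6) and (7) hold. They give (4) with the constant $\|T\|^2$, and hence statement 2.

Suppose that $T$ does not exist. Then no constant $L$ satisfies $\|\sum_i a_i\mu(x_i)\|\le L\|\sum_i a_i\phi(x_i)\|$ for all finite sums, since otherwise the construction after (5) would produce $T$. After rescaling, for each $j\ge1$ there are $r\ge1$, $a\in\mathbb R^r$ and points $x_1,\dots,x_r$ with

$$\Big\|\sum_{i=1}^r a_i\phi(x_i)\Big\|\le1,\qquad\Big\|\sum_{i=1}^r a_i\mu(x_i)\Big\|\ge j.$$

Choose an integer $N\ge a^Ta$ so large that $n_j:=2rN$ exceeds $n_{j-1}$, where $n_0:=0$. For $n=n_j$, form a weighted sample of size $n$ from

- $n/2$ independent draws from $p_X$, each with weight $2/n$, and
- $N$ copies of each $x_i$, each with weight $a_i/(N\sqrt n)$.

The first group gives unbiased estimates of $m_X$ and $m_Y$, and the second group of input points is deterministic. Hence

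$$w^Tw=\frac2n+\frac{a^Ta}{Nn}\le\frac3n,\qquad \mathbf E\|\hat m_X-m_X\|^2\le\frac{2\sup_xk_{\mathcal X}(x,x)+1}{n},$$

whereas Jensen's inequality gives

$$\mathbf E\|\hat m_Y-m_Y\|^2\ge\|\mathbf E\hat m_Y-m_Y\|^2=\frac1n\Big\|\sum_{i=1}^r a_i\mu(x_i)\Big\|^2\ge\frac{j^2}{n}.$$

For all other $n$, use $n$ independent draws from $p_X$ with weights $1/n$. The resulting sequence satisfies the rate assumptions with $b=c=1$, but its mean squared output error is not $O(n^{-1})$. Thus statement 2 fails. ∎
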